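# Heterogeneous Multi-Agent Bandits Robust to Majority-Corrupted Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative stochastic bandits with $L$ agents and $K$ arms, where each agent may pull only a subset of the arms. An adversary corrupts the rewards and also rewrites a fraction $\alpha$ of every message. For $\alpha<1/2$, repetition undoes the rewriting. For $\alpha\ge 1/2$, no agent can reliably send even one bit. We show that cooperation nevertheless survives for every constant $\alpha<1$ and every family of arm sets, and we determine its cost. If all positive gaps are at least a given $\Delta$, the horizon is long enough, and $\min\{L,1/\Delta\}\le K$, then the minimax total regret for $1/2\le\alpha<1$ is

$$\tilde\Theta\Big(LC_{\max}+\frac L\Delta+\frac K\Delta\min\Big\{\frac1\Delta,\,L\Big\}\Big),$$

where $C_{\max}$ is the unknown largest reward corruption at one agent. For constant gaps, the regret thus scales with $K+L$ rather than $KL$, even when 99% of every message is forged. Our algorithm uses polylogarithmically many broadcasts per agent. For constant gaps, we also characterize the optimal individual regret on every family of arm sets, up to logarithmic factors.

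## 1 Introduction

In cooperative multi-agent multi-armed bandits (MA2B), several agents learn a common set of reward distributions and exchange what they observe. In the heterogeneous version of Yang et al. (2022), each agent has its own subset of the arms. Cooperation lets the group pay for each bad arm once, rather than once per agent that holds it. With $K$ arms, $L$ agents and gap $\Delta$, the leading regret term falls from $KL\log T/\Delta$ to $K\log T/\Delta$.

Consider regional recommendation platforms with overlapping catalogues. A dishonest merchant can post fake ratings. Ghaffari, Wang, Zuo and Hajiesmaili (2024) introduced heterogeneous MA2B with corrupted rewards to model this threat. Their algorithm trusts the reports that the platforms exchange, although the merchant may be able to tamper with these too. They leave corrupted communication as an open direction.

We resolve this question for an adversary that may rewrite an $\alpha$ fraction of every message, for the whole horizon. If $\alpha<1/2$, majority decoding restores a reliable channel and all known results carry over. The real problem is $\alpha\ge1/2$. A recipient can then only narrow each message down to $q=\lfloor 1/(1-\alpha)\rfloor$ candidates. No agent's reports can be trusted, so neither voting nor blacklisting applies.

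**Technique challenge overview.** A recipient can test the candidates for a report by pulling arms on which they disagree. This saves work only if sender and recipient share many arms. If any two agents share just one arm, checking the reports costs as much as learning alone.

Our solution is to leave the disputes unresolved and make them linearly dependent. Suppose for a moment that rewards are noiseless. The agents keep a public affine space $W$ that contains the mean vector, starting from $\mathbb R^K$. Each agent in turn pulls a minimal set of its arms that determines all its other arms within $W$, and broadcasts the values. The $q$ candidates for this report span an affine space of dimension at most $q-1$. A report on $r$ arms therefore lowers $\dim W$ by at least $r-q+1$, whichever candidate is genuine. So all agents learn all their arms with at most $K+(q-1)L$ pulls in total.

To obtain a bandit algorithm, this argument must be made to work with noisy estimates, in parallel, and under unknown reward corruption.

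### 1.1 Contributions

**Algorithm design (Section 3).** We propose Sieved Arm Elimination (SAE). It converts noisy estimates into labels on which all agents agree exactly. A parallel *rank sieve* then gives each agent a short list that contains a near-optimal arm. The agent finishes on its own.

**Theoretical analyses (Section 4).** For constant $\alpha\in[1/2,1)$ we prove three results.

- SAE has total regret $\tilde O(LC_{\max}+K/\Delta^2+L/\Delta)$ on every family of arm sets (Theorem 1).
- In the parameter range stated in the abstract, the better of SAE and not cooperating is minimax optimal up to logarithmic factors. In particular, the cost per arm jumps from $1/\Delta$ to $1/\Delta^2$ exactly at $\alpha=1/2$ (Theorem 2 and Corollary 1).
- For constant gaps, a Hall-type ratio $\chi_q$ gives the optimal individual regret on every family of arm sets. This holds even if different recipients are shown different forgeries (Theorem 3).

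### 1.2 Related Work

**MAB with corruption.** The reward corruption model is due to Lykouris et al. (2018). Gupta et al. (2019) obtained an additive corruption term. We borrow their device of spreading samples randomly over growing epochs, and we use successive elimination (Even-Dar et al., 2006).

**Corruption in the MA2B setting.** Liu et al. (2021), Hu and Chen (2025) and Shi (2026) treat agents with a common arm set. For heterogeneous agents, Ghaffari et al. (2024) state the bound $O((L/L_{\min})C)+\tilde O(K/\Delta)$. Here $C$ is the total corruption, and every arm is held by at least $L_{\min}$ agents. All of these works assume a reliable channel.

**Unreliable messages in MA2B.** Madhushani et al. (2021) let each transmitted reward be perturbed by $\epsilon$ and obtain a regret term proportional to $\epsilon T$. Vial et al. (2021) and Hu, Wang and Chen (2025) allow malicious agents, but messages between honest agents arrive intact. These three works assume a common arm set.

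**Distributed computing and coding.** The closest work is the Byzantine-majority download problem of Augustine et al. (2024). Their peers resolve conflicting strings by querying positions where the strings differ. Queries there are noiseless, and every peer can query every position. Okun (2010) studied agreement under injected messages with forged senders. Enclosing a list in an affine space is familiar from list decoding (Guruswami, 2011). Our lower bounds adapt the simulated-copies method of Fischer, Lynch and Merritt (1986).

## 2 Problem Setting

**MA2B model.** There are agents $\mathcal L=\{1,\dots,L\}$ and arms $\mathcal K=\{1,\dots,K\}$. Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_k$. Agent $\ell$ holds a nonempty set $\mathcal K_\ell\subseteq\mathcal K$, and every arm is held by at least $L_{\min}\ge1$ agents. For $V\subseteq\mathcal L$, put $\mathcal K_V=\bigcup_{\ell\in V}\mathcal K_\ell$. The local gap of $k\in\mathcal K_\ell$ is $\Delta_{k,\ell}=\max_{k'\in\mathcal K_\ell}\mu_{k'}-\mu_k$. The smallest positive local gap is $\Delta_{\min}$, taken to be $1$ if there is none.

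**Corruption mechanism.** A message consists of $N$ packets, each a finite tuple of numbers. Silence counts as $N$ blank packets. Let $q=\lfloor1/(1-\alpha)\rfloor$, and let $N$ be any fixed multiple of $q$.

> **Procedure 1: round $t=1,\dots,T$**
> 1. Rewards $r^t_{k,\ell}$ are drawn independently for all $\ell$ and $k\in\mathcal K_\ell$.
> 2. The adversary sees them and the whole past, and replaces them by $\tilde r^t_{k,\ell}\in[0,1]$.
> 3. Each agent picks an arm $k^t_\ell$, possibly with fresh private coins, and observes only its corrupted reward.
> 4. Each agent may broadcast a message.
> 5. The adversary reads all messages and rewrites up to $\alpha N$ packets of each. Every agent, including the sender, hears the result.

Steps 1–3 are the model of Ghaffari et al. (2024). We write

$$C_\ell=\sum_t\max_{k\in\mathcal K_\ell}|\tilde r^t_{k,\ell}-r^t_{k,\ell}|,\qquad C=\sum_\ell C_\ell,\qquad C_{\max}=\max_\ell C_\ell .$$

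The agents know $T$, $\alpha$ and the arm sets, but not the corruption levels. They share no secret key. Rewriting messages is not charged to any budget. Theorem 3 and Proposition 1 also consider an *equivocating* adversary, who may rewrite a message differently for each of the other agents.

**Multi-agent communication.** The communication cost is the number of broadcasts. Our algorithms put the same content in all $N$ packets. A recipient calls a content a *candidate* if it fills at least $(1-\alpha)N$ packets and has the expected format. There are at most $q$ candidates, and the genuine content is one of them.

**Regret objective.** Let $\mathrm{Reg}_\ell(T)=\sum_t\Delta_{k_\ell^t,\ell}$ and $\mathrm{Reg}(T)=\sum_\ell \mathrm{Reg}_\ell(T)$. The notation $\tilde O$ hides factors polylogarithmic in $K,L,T,q$ and in the inverses of the algorithm's parameters $\gamma,\delta$.

## 3 Algorithms

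**Main algorithmic idea.** SAE runs in epochs of doubling length, each with two phases. In the first, a few *speakers* evaluate arms and report, so that the arms of every other agent have low dimension in a public affine space. In the second, each agent extracts a short list from that space and runs elimination on it. The winner is its default arm for the next epoch.

### 3.1 Algorithmic detail

**Evaluating an arm.** Time is divided into blocks. At the start of a block of $n$ rounds, an agent has a default arm and some *tasks* $(k,\eta)$, meaning "evaluate arm $k$ at accuracy $\eta$". In each round it independently selects task $(k,\eta)$ with probability $p=\lambda/(\eta^2n)$ and pulls $k$. With the remaining probability it pulls its default arm. A task's estimate is the sum of its observed rewards divided by $pn$, clipped to $[0,1]$.

**Labels and reports.** A run of the sieve has a fixed accuracy $\eta$ and a public affine space $W$, initially $\mathbb R^K$. An agent *reports on* a set $Q$ by evaluating each arm of $Q$ and broadcasting the estimates. Simultaneous reports are processed in order of agent index.

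When arm $k$ first appears in a report, let $I_k$ be the union of the intervals $[y-2\eta,y+2\eta]$ over its at most $q$ candidate estimates $y$. For the rest of the run, define

$$f_k(y)=(2K+1)^{\lfloor w/\eta\rfloor},$$

where $w$ is the midpoint of the connected component of $I_k$ that contains $y$. Set $f_k(y)=0$ for $y\notin I_k$.

To process a report on $Q$, map each candidate $(y_k)_{k\in Q}$ to $(f_k(y_k))_{k\in Q}$, and let $F$ be the affine hull of these points. Then update

$$W\leftarrow W\cap\{x: x|_Q\in F\}. \tag{1}$$

If the two affine spaces are disjoint, use the intersection of their direction spaces instead.

**The rank sieve.** For sets of arms, put

$$\operatorname{rk}(A)=\dim\{x|_A:x\in W\},\qquad \operatorname{rk}(A\mid B)=\operatorname{rk}(A\cup B)-\operatorname{rk}(B).$$

Let $R=\lfloor\log_2K\rfloor+1$. Ties are broken by a fixed rule, so all agents compute the same objects.

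> **Algorithm 1: RankSieve with accuracy $\eta$, capacity $d$ and agent set $V$**
>
> For steps $i=1,\dots,R$:
> 1. Set $B_i=\emptyset$.
> 2. Go through the agents $\ell\in V$ that are not yet speakers. If $\operatorname{rk}(\mathcal K_\ell\mid B_i)\ge id$, make $\ell$ a speaker, choose $Q_\ell\subseteq\mathcal K_\ell$ with $|Q_\ell|=\operatorname{rk}(Q_\ell\mid B_i)=id$, and add $Q_\ell$ to $B_i$.
> 3. In one block, each new speaker reports on its $Q_\ell$. Apply (1) to each report.

**Short lists.** At the end of a run, take a matrix whose columns form a basis of the linear span of $\{x|_{\mathcal K_\ell}:x\in W\}$. Its rows are indexed by $\mathcal K_\ell$. Choose a row basis in which every row has all its coefficients in $[-2,2]$. The corresponding arms form the *short list* of agent $\ell$. If the span is $\{0\}$, use any one arm.

Such a basis is an approximate barycentric spanner, and it can be found efficiently (Awerbuch and Kleinberg, 2008). It exists because rows of maximum absolute determinant qualify, by Cramer's rule. The short list has at most $\operatorname{rk}(\mathcal K_\ell)+1$ arms.

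**The full algorithm.** SAE takes a resolution $\gamma\in(0,1]$ and a confidence $\delta\in(0,1)$. Set

$$J=\lceil\log_2(14q/\gamma)\rceil,\quad H=R+J,\quad \lambda=20\ln(12HLT/\delta),\quad \Gamma=2\lambda JR^2,$$

and let $\eta_j=2^{-j}$ and $\mathcal D=\{2q,4q,\dots,2^Rq\}$.

> **Algorithm 2: Sieved Arm Elimination (SAE) for agent $\ell$**
>
> Start with any default arm. Epoch $m=0,1,\dots$ has $H$ blocks of $n=2^m$ rounds.
>
> *Phase 1: sieving ($R$ blocks).*
> 1. For $d\in\mathcal D$, let $j(d)$ be the largest $j\in\{1,\dots,J\}$ with $\Gamma d4^j\le n$, or $0$ if there is none.
> 2. For all $d\in\mathcal D$ and $1\le j\le j(d)$ in parallel, take part in a fresh run of RankSieve$(\eta_j,d,\mathcal L)$. Send all reports of one block in a single broadcast.
> 3. Let $d_\ell$ be the least $d\in\mathcal D$ such that $\ell$ spoke in no run of capacity $d$. Put $j_\ell=j(d_\ell)$.
> 4. Let $A_0$ be the union of the short lists of $\ell$ from the runs of capacity $d_\ell$. If $j_\ell=0$, let $A_0$ contain only the default arm.
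>
> *Phase 2: local elimination ($J$ blocks).*
>
> 5. In block $j=1,\dots,j_\ell$, evaluate all arms of $A_{j-1}$ at accuracy $\eta_j$. Let $A_j$ contain those whose estimate is within $\eta_j$ of the largest.
> 6. At the end of the epoch, make any arm of $A_{j_\ell}$ the default.

Nobody speaks at capacity $2^Rq>K$, so $d_\ell$ exists. Running several accuracies handles the unknown corruption level. Running several capacities serves the agents that were speakers at a smaller one.

**Comparison to DRAA.** The DRAA algorithm of Ghaffari et al. (2024) averages the reports of all holders of an arm. Such an average is unavailable when each of its terms has $q$ candidate values. SAE uses only constraints that hold whichever candidates are genuine.

## 4 Theoretical Results

We first bound the total regret.

**Theorem 1 (SAE regret upper bound).** For all arm sets, all $\alpha<1$ and every adversary in Procedure 1, SAE uses $O(L\log(2K)\log(2T))$ broadcasts. With probability at least $1-\delta$,

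$$\mathrm{Reg}(T)\le\tilde O\Big(qLC_{\max}+\frac{q^2K}{\gamma^2}+\frac{q^3L}{\gamma}\Big)+\gamma LT\cdot\mathbf 1\{\Delta_{\min}<\gamma\}.$$

The bound does not depend on how the arm sets overlap. If nothing is known about the gaps, take $\gamma=\min\{1,\max\{(K/(LT))^{1/3},T^{-1/2}\}\}$. For constant $q$, this gives regret $\tilde O(LC_{\max}+K^{1/3}(LT)^{2/3}+L\sqrt T)$.

Each term is needed. In the lower bounds, the regret of an algorithm on an instance means its expected regret against the worst admissible adversary.

**Theorem 2 (regret lower bounds).** Let $\alpha\ge1/2$, $K\ge2$, $0<\Delta\le1/4$ and $G=\min\{L,\lfloor K/2\rfloor\}$. The following hold for every algorithm, however often it communicates. Parts (a) and (b) use no reward corruption.

(a) For suitable arm sets, if the regret is at most $b_0$ whenever $\Delta_{\min}\ge1/2$, and at most $b$ whenever $\Delta_{\min}\ge\Delta$, then

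$$2b_0+\frac{b}{G\Delta}\ \ge\ \frac{K}{18\Delta^2}\ln\frac{\Delta T}{8b}.$$

(b) If all agents hold all arms and $T\ge1/\Delta^2$, some instance with $\Delta_{\min}\ge\Delta$ has regret at least $L/(768\Delta)$.

(c) If all agents hold all arms, then for every integer $0\le\bar C\le T$, some instance with $\Delta_{\min}=1$ has regret at least $L\bar C/2$ against an adversary with $C_{\max}\le\bar C$.

**Corollary 1 (minimax regret).** Fix $\alpha\in[1/2,1)$. Let $K\ge2$, $\Delta\le1/4$, $\min\{L,1/\Delta\}\le K$ and $T\ge K/\Delta^3$, and let $0\le\bar C\le T$ be an integer. The minimax expected regret over all arm sets, all instances with $\Delta_{\min}\ge\Delta$ and all adversaries with $C_{\max}\le\bar C$ is

$$\tilde\Theta\Big(L\bar C+\frac L\Delta+\frac K\Delta\min\Big\{\frac1\Delta,L\Big\}\Big).$$

**Remark 1.** The resolution parameter cannot be removed. By Theorem 2(a), once $\Delta\le\sqrt{K/(72b_0)}$, we have $b\ge\min\{KG/(36\Delta),\Delta T/22\}$. For $L\le K/2$ and long horizons, this is the order of learning alone. So the regret that an algorithm accepts on easy instances limits the gaps at which it can cooperate.

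**Technical challenges.**

- *Exact agreement.* Estimation errors can grow under repeated linear elimination, so independent estimates of an arm must receive the same label. Replicable algorithms use random rounding for this purpose (Impagliazzo et al., 2022). Here the first report, although ambiguous, marks out safe rounding boundaries. This costs only a factor $O(q)$ in accuracy.
- *Parallelism.* The sequential protocol of Section 1 keeps all agents waiting. RankSieve halves the relevant rank in every step.
- *Cheap decoding.* Finely evaluating a whole basis would cost each agent $1/\Delta^2$. Exponential labels force the spanner itself to contain a good arm, which reduces this to $1/\Delta$.

**Proof sketch.** A run of capacity $d$ makes at most $4K$ evaluations and has at most $2K/d$ speakers. Every other agent ends with rank at most $Rd$ (Lemma 1). Hence the lists have total size $\tilde O(K+qL)$. A list from an accurate run contains a $5q\eta$-optimal arm (Lemma 2), and runs with $\eta\ge2C_{\max}/n$ are accurate (Lemma 3). Elimination then costs $\tilde O(q^2/\gamma)$ per listed arm (Lemma 4).

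For Theorem 2(a), the adversary gives each agent a simulated twin. One of the pair holds an excellent arm, so it pays a constant for each exploratory pull. An agent without such an arm cannot rule out that everyone outside its group has one. So either each group explores alone, or the well-off agents make $K/\Delta^2$ expensive pulls. Appendices A and B contain the full proofs.

### 4.1 Individual regret and special cases

For nonempty $V\subseteq\mathcal L$, define

$$\nu_q(V)=\max\big\{|U|:\ U\subseteq\mathcal K_V,\ \ |U\cap\mathcal K_\ell|\le q-1\text{ for all }\ell\notin V\big\},\qquad \chi_q=\max_V\frac{\nu_q(V)}{|V|}.$$

For $q=1$, $\nu_1(V)$ counts the arms held only within $V$. Thus $\chi_1$ is the ratio in Hall's condition for dividing the arms among the agents.

**Theorem 3 (individual regret).** Fix any arm sets and any $\alpha<1$.

(a) A variant of SAE uses $\tilde O(L)$ broadcasts and, even against an equivocating adversary, guarantees with probability at least $1-\delta$ that

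$$\max_\ell\mathrm{Reg}_\ell(T)\le\tilde O\Big(qC_{\max}+\frac{q^3(\chi_q+q)}{\gamma^2}\Big)+\gamma T\cdot\mathbf 1\{\Delta_{\min}<\gamma\}.$$

(b) For every algorithm, on some instance with $\Delta_{\min}=1$, some agent has expected regret at least $\frac12\min\{T,\lfloor\chi_q/2\rfloor\}$. This needs neither reward corruption nor equivocation.

**Corollary 2.** We have $\chi_q\le2\max\{K,qL\}/L_{\min}$. So for constant $q$ and $\gamma\le\Delta_{\min}$, every agent has regret $\tilde O\big(C_{\max}+(K+L)/(L_{\min}\gamma^2)\big)$. For homogeneous agents this is $\tilde O\big(C_{\max}+(1+K/L)/\gamma^2\big)$.

*Proof.* If $|V|\ge L_{\min}/2$, then $\nu_q(V)/|V|\le 2K/L_{\min}$. Otherwise every arm has at least $L_{\min}/2$ holders outside $V$, and counting incidences gives $\nu_q(V)L_{\min}/2\le(q-1)L$. ∎

Theorem 1, in contrast, does require that all agents hear the same message.

**Proposition 1.** Let $\alpha\ge2/3$. For infinitely many $L$ there are arm sets with $K=L+1$ on which an equivocating adversary forces every algorithm to have expected total regret at least $\frac14\min\{T,L^{3/2}\}$. The instance has $\Delta_{\min}\ge1/2$ and $C=0$.

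**Regret tightness.** For constant $\alpha$, Corollary 1 is tight up to logarithmic factors in the worst case over arm sets. Theorem 3 is tight in the same sense on each family of arm sets, for constant gaps and $C=0$. We do not claim that the powers of $q$ or the gap-free exponent $2/3$ are optimal.

The term $LC_{\max}$ is incomparable with the term $(L/L_{\min})C$ of Ghaffari et al. It equals $C$ when corruption is spread evenly over the agents, and $LC$ when it falls on one agent.

## 5 Conclusion

Heterogeneous agents can share the cost of exploration even when none of them can reliably send a bit. Forgery has no effect below rate $1/2$. From rate $1/2$ up to any constant below $1$, it raises the cost per arm to $1/\Delta^2$ and adds $1/\Delta$ per agent, and both losses are unavoidable.

Two questions remain open. One is the optimal gap-free rate. The other is whether a corruption term of order $(L/L_{\min})C$ is attainable when most of every message is forged.

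## A Proof for Theorem 1

### A.1 Key Lemmas

Let $\vec W$ be the direction space of $W$. Then $\operatorname{rk}(A)$ is the rank of the coordinate functionals indexed by $A$ on $\vec W$, and

$$\operatorname{rk}(A\mid B)=\dim\{v|_A:\ v\in\vec W,\ v|_B=0\}.$$

So conditional rank is subadditive in $A$, and it cannot increase when $B$ grows or $\vec W$ shrinks. Update (1) can only shrink $\vec W$, and it leaves $\operatorname{rk}(Q)\le q-1$. These facts hold whether or not the estimates are accurate.

**Lemma 1.** Let $d\ge2q$, and let $r_0=\operatorname{rk}(\mathcal K_V)$ at the start of RankSieve. There are at most $2r_0/d$ speakers and at most $4r_0$ evaluations. At the end, every non-speaker $\ell\in V$ has $\operatorname{rk}(\mathcal K_\ell)\le Rd$.

*Proof.* Put $B_0=\mathcal K_V$, and let $r_i$ be the rank of $B_i$ after step $i$. After step $i$, every agent of $V$ that has not yet spoken satisfies

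$$\operatorname{rk}(\mathcal K_\ell\mid B_i)\le id. \tag{2}$$

For $i=0$ this is trivial. For $i\ge1$ it held when the agent was examined, and afterwards $B_i$ only grew and $\vec W$ only shrank.

Suppose step $i$ has $s_i$ speakers. Before their reports are processed, the choice of the sets $Q_\ell$ and (2) for step $i-1$ give

$$s_i\,id=\operatorname{rk}(B_i)\le r_{i-1}+\sum_{\ell}\operatorname{rk}(Q_\ell\mid B_{i-1})\le r_{i-1}+s_i(i-1)d .$$

Hence $s_i\le r_{i-1}/d$. After the reports, $r_i\le(q-1)s_i\le r_{i-1}/2$. It follows that

$$\sum_is_i\le \frac{2r_0}d,\qquad \sum_i s_i\,id\le r_0\sum_{i\ge1}i2^{1-i}=4r_0 .$$

Finally, $r_R\le K/2^R<1$, so $r_R=0$. Then (2) gives $\operatorname{rk}(\mathcal K_\ell)\le Rd$. ∎

**Lemma 2.** Consider any sequence of reports at accuracy $\eta$, starting from $W=\mathbb R^K$. If every genuine estimate is within $\eta$ of the true mean, then every agent's final short list contains an arm of local gap at most $5q\eta$.

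*Proof.* Let $k$ be a reported arm, and let $y$ be the genuine estimate in its first report. Then

$$[\mu_k-\eta,\mu_k+\eta]\subseteq[y-2\eta,y+2\eta]\subseteq I_k .$$

So $\mu_k$ and all genuine estimates of $k$ lie in one component of $I_k$. This component has length at most $4q\eta$, so its midpoint $w_k$ satisfies $|w_k-\mu_k|\le2q\eta$. For arms that are never reported, put $w_k=\mu_k$.

Define $x_k=(2K+1)^{\lfloor w_k/\eta\rfloor}$. The genuine candidate of every report on a set $Q$ is mapped exactly to $x|_Q$. Therefore $x\in W$ throughout.

Let $A$ be the short list of agent $\ell$, and let $k^*$ be a best arm of $\ell$. By the choice of $A$, $x_{k^*}$ is a combination of $(x_a)_{a\in A}$ with coefficients in $[-2,2]$. So $x_{k^*}\le2Kx_a$ for some $a\in A$. Both $x_{k^*}$ and $x_a$ are integer powers of $2K+1$, so $x_{k^*}\le x_a$. Thus $w_a>w_{k^*}-\eta$, and $\mu_{k^*}-\mu_a\le(4q+1)\eta$. ∎

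We next check that the task probabilities sum to at most $1$. In Phase 1 there are at most $JR$ runs. A run $(\eta_j,d)$ gives an agent at most $Rd$ tasks per block, each of probability $\lambda4^j/n\le\lambda/(\Gamma d)$. The total is at most $1/2$. In Phase 2, Lemma 1 gives $|A_0|\le J(Rd_\ell+1)$, so

$$\lambda|A_0|\le\Gamma d_\ell . \tag{3}$$

The total in block $j\le j_\ell$ is therefore at most $\Gamma d_\ell4^j/n\le1$.

For the analysis, continue the algorithm through epoch $M=\lceil\log_2T\rceil$, with no corruption after round $T$. This takes at most $4HT$ rounds.

**Lemma 3.** With probability at least $1-\delta$, every task $(k,\eta)$ in a block of length $n$ uses at most $2\lambda/\eta^2$ pulls and has error at most $\eta/2+C_{\max}/n$. We call this event $\mathcal E$.

*Proof.* Condition on the history before the block and fix a task. Let $Y_t$ indicate that it is selected in round $t$, and let $r_t,\tilde r_t$ be the agent's clean and corrupted rewards for $k$. Put

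$$D_t=(Y_t-p)\tilde r_t+p(r_t-\mu_k).$$

The coin $Y_t$ is drawn after $\tilde r_t$ is fixed. So the $D_t$ are martingale differences with $|D_t|\le2$ and conditional variance at most $2p$. Before clipping, the estimate minus $\mu_k$ equals

$$\frac1{pn}\sum_tD_t+\frac1n\sum_t(\tilde r_t-r_t).$$

The second term is at most $C_{\max}/n$ in absolute value, and clipping cannot increase the error. Freedman's (1975) inequality gives

$$\Pr\Big[\Big|\sum_tD_t\Big|\ge a\Big]\le2\exp\Big(-\frac{a^2}{4pn+4a/3}\Big).$$

For $a=pn\eta/2$ this is at most $2e^{-\lambda/20}$, since $pn\eta^2=\lambda$. A Chernoff bound gives $\Pr[\sum_tY_t\ge2pn]\le e^{-\lambda/3}$.

Each task has $p\ge1/n$, so an agent has at most $n$ tasks in a block. There are thus at most $4HLT$ tasks. A union bound gives failure probability at most $12HLTe^{-\lambda/20}=\delta$. ∎

Let $\theta=\gamma\mathbf 1\{\Delta_{\min}<\gamma\}$, and call $(\Delta_{k,\ell}-\theta)_+$ the *excess* of a pull. An agent's regret is at most $\theta T$ plus its total excess. For every local gap $g$ and every $v\ge0$,

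$$g\le\gamma/2+v\quad\Longrightarrow\quad g\le\theta+2v. \tag{4}$$

Indeed, if $g<\gamma$ then $g\le\theta$. If $g\ge\gamma$, then $g\le g/2+v$.

**Lemma 4.** Assume $\mathcal E$. Fix an epoch and an agent $\ell$, and put

$$u_\ell=14q\Gamma2^Jd_\ell+(20q+2J)C_{\max}.$$

The agent's Phase 2 tasks have total excess at most $4Ju_\ell$. Its default pulls in the next epoch have total excess at most $4Hu_\ell$.

*Proof.* Write $c=C_{\max}/n$ and $\epsilon=2^{-j_\ell}$. Let $g_j$ be the smallest local gap in $A_j$.

*The initial list.* We claim that $g_0\le5q\max\{\epsilon,4c\}$. This is trivial if $j_\ell=0$ or $4c>1$. Otherwise, take the largest $j\in\{1,\dots,j_\ell\}$ with $\eta_j\ge2c$. Then $\eta_j\le\max\{\epsilon,4c\}$. By Lemma 3, all estimates in the run $(\eta_j,d_\ell)$ have error at most $\eta_j$. Lemma 2 proves the claim.

*Elimination.* Errors in block $j$ are at most $\eta_j/2+c$. If the best arm of $A_{j-1}$ is removed, the empirical leader's mean is at most $2c$ below its mean. Hence $g_j\le g_{j-1}+2c$. Also, every survivor has gap at most $g_{j-1}+2\eta_j+2c$. Therefore

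$$\Delta_{k,\ell}\le g_0+2\eta_j+2Jc\qquad\text{for all }k\in A_j. \tag{5}$$

This holds for $j=0$ as well, because $\eta_0=1$. In particular, both $g_0$ and the gap of the new default arm are at most $7q\epsilon+(20q+2J)c$.

*The depth reached.* If $j_\ell=J$, then $7q\epsilon\le\gamma/2$. Otherwise $\Gamma d_\ell4^{j_\ell+1}>n$, so

$$\epsilon<4\Gamma d_\ell2^{j_\ell}/n\le2\Gamma d_\ell2^J/n .$$

In both cases the two gaps are at most $\gamma/2+u_\ell/n$. By (4), they are at most $\theta+2u_\ell/n$.

*Counting the excess.* The next epoch has $2Hn$ rounds, so its default pulls have excess at most $4Hu_\ell$. The tasks in block $j$ of Phase 2 use at most $\min\{n,2\lambda|A_0|/\eta_j^2\}$ pulls. By (5) for $A_{j-1}$, each has excess at most $2u_\ell/n+2Jc+4\eta_j$. By (3), their total is at most

$$2u_\ell+2JC_{\max}+8\Gamma d_\ell2^J\le4u_\ell .$$

Summing over at most $J$ blocks completes the proof. ∎

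### A.2 Main Proof for Theorem 1

Each agent broadcasts at most $R$ times per epoch, which gives the communication bound.

Assume $\mathcal E$ and fix an epoch. An agent with $d_\ell=d>2q$ spoke in one of at most $J$ runs of capacity $d/2$. By Lemma 1, there are at most $4JK/d$ such agents. Summing over $d\in\mathcal D$,

$$\sum_\ell d_\ell\le2qL+4JRK .$$

Since $2^J\le28q/\gamma$, this gives

$$\sum_\ell u_\ell=\tilde O\Big(\frac{q^2(qL+K)}{\gamma}+qLC_{\max}\Big).$$

By Lemmas 1 and 3, the Phase 1 tasks of all agents use at most

$$JR\cdot4K\cdot2\lambda4^J=\tilde O(q^2K/\gamma^2)$$

pulls, each of excess at most $1$. Lemma 4 covers all other pulls except the default pulls of epoch $0$, of which there are at most $LH$. Summing over the $M+1$ epochs and adding $\theta LT$ proves the theorem. ∎

## B Proofs for Theorem 2 and Corollary 1

### B.1 Key Lemma

Given at most $q$ messages, sort them in a fixed order and repeat the last until there are $q$. Their *splice* takes its $i$-th group of $N/q$ packets from the $i$-th message. The splice depends only on the multiset of messages. It differs from each of them in at most $(1-1/q)N\le\alpha N$ packets.

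Fix an algorithm. A *copy* of agent $\ell$ runs that agent's program with its own private coins. In a *copy system*, every agent has between $1$ and $q$ copies, and each copy receives independent rewards from its own prescribed distributions. In each round, every copy hears from agent $\ell$ the splice of the messages of all copies of $\ell$.

**Lemma 5.** Select one copy of each agent, and suppose their reward distributions all agree with one instance. Then the selected copies are distributed as the agents in an admissible execution on that instance with $C=0$.

*Proof.* The adversary simulates the unselected copies and rewrites each genuine message into the splice. ∎

The law of the system does not depend on which copies are selected.

We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15). First, if two systems differ only in their reward distributions, their KL divergence is the expected sum of the divergences of the observed rewards. Second and third, every event $E$ satisfies the Bretagnolle–Huber and Pinsker inequalities

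$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')},\qquad |\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2}.$$

For $\Delta\le1/4$, the divergence between Bernoulli means $\frac12-\Delta$ and $\frac12+\Delta$, in either order, is $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le9\Delta^2$.

### B.2 Main Proof for Theorem 2

**Part (a).** Divide the agents into $G$ nonempty groups. Each group has one private arm. The other $K-G\ge K/2$ arms are common to all agents. Rewards are Bernoulli.

Give each agent a *poor* copy, whose private arm has mean $1/2$, and a *rich* copy, whose private arm has mean $1$. All copies see mean $\frac12-\Delta$ on the common arms. Let $\mathbb P_0$ be the law of this system.

For a common arm $k$, let $n_{h,k}$ be its expected number of pulls by the poor copies of group $h$. Let $n'_k$ be its expected number of pulls by all rich copies. Apply Lemma 5 once to the poor copies and once to the rich copies. This gives

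$$\Delta\sum_{h,k}n_{h,k}\le b,\qquad \frac12\sum_kn'_k\le b_0. \tag{6}$$

Now fix $h$ and $k$. Select the poor copies in group $h$ and the rich copies in all other groups. For the selected copies only, raise the mean of $k$ to $\frac12+\Delta$. Call the new law $\mathbb P_{h,k}$. The selected copies agree with an instance that has $\Delta_{\min}\ge\Delta$, in which $k$ is the best arm of group $h$. Moreover,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{h,k})\le9\Delta^2(n_{h,k}+n'_k).$$

Let $E$ be the event that one fixed poor copy in group $h$ pulls $k$ more than $T/2$ times. By Lemma 5 and the regret guarantee, both $\mathbb P_0(E)$ and $\mathbb P_{h,k}(E^c)$ are at most $2b/(\Delta T)$. The Bretagnolle–Huber inequality gives

$$9\Delta^2(n_{h,k}+n'_k)\ge\ln\frac{\Delta T}{8b}.$$

If the logarithm is negative, the claim is trivial. Otherwise, sum over the common arms, average over $h$, and apply (6).

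**Part (b).** Arm $1$ is Bernoulli, arm $2$ always pays $1/2$, and all other arms pay $0$. Give each agent a plus copy and a minus copy, for which arm $1$ has mean $\frac12+\Delta$ and $\frac12-\Delta$, respectively. Call this law $\mathbb P$. Let $s=\lceil1/(144\Delta^2)\rceil$, so that $T\ge2s$.

Fix an agent $\ell$. Stop the system as soon as one of its two copies chooses arm $1$ for the $s$-th time, before that round's rewards are revealed. Let $E_+$ and $E_-$ be the events that the plus copy and the minus copy, respectively, make their $s$-th choice in that round. Let $E_0$ be the event that the system does not stop by round $T$.

Let $\mathbb P'$ be the law obtained by exchanging the reward distributions of the two copies of $\ell$. The splice is symmetric in the copies, so $\mathbb P'(E_-)=\mathbb P(E_+)$. The stopped histories have divergence at most $2(s-1)\cdot9\Delta^2\le1/8$. Pinsker's inequality gives $\mathbb P(E_+)\le\mathbb P(E_-)+1/4$. The three events cover the sample space, so

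$$\mathbb P(E_0)+\mathbb P(E_-)\ge3/8 .$$

On $E_-$, the minus copy has regret at least $s\Delta$. On $E_0$, the plus copy has regret at least $(T-s)\Delta\ge s\Delta$. So the two copies together have expected regret at least $3s\Delta/8\ge1/(384\Delta)$. Summing over $\ell$, either the plus copies or the minus copies have total expected regret at least $L/(768\Delta)$. Lemma 5 finishes the proof.

**Part (c).** Let one of the first two arms pay $1$ and all other arms pay $0$. The adversary shows only zeros for the first $\bar C$ rounds, so the two instances look the same during that time. One of the two arms receives at most $L\bar C/2$ of these pulls in expectation. Make that arm the good one. ∎

### B.3 Proof for Corollary 1

Theorem 1 with $\gamma=\Delta$ and $\delta=1/(LT)$ gives expected regret $\tilde O(L\bar C+K/\Delta^2+L/\Delta)$. If instead we set $\mathcal D=\{2^Rq\}$, nobody speaks and $d_\ell\le2qK$. Lemma 4 then gives $\tilde O(L\bar C+KL/\Delta)$. The better of the two is the claimed upper bound.

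For the lower bound, use Theorem 2(a) with $b_0=b$. If $b>\Delta T/22$, then $b>K/(22\Delta^2)$. Otherwise the logarithm is at least $1$, and

$$b\ge\frac K{54\Delta}\min\Big\{\frac1\Delta,G\Big\}.$$

The assumption $\min\{L,1/\Delta\}\le K$ gives $\min\{1/\Delta,G\}\ge\frac13\min\{1/\Delta,L\}$. Parts (b) and (c) supply the other two terms. ∎

## C Proofs for Theorem 3 and Proposition 1

### C.1 Key Lemma

Let $d=\max\{2q,\lceil4\chi_q\rceil\}$. The *iterated sieve* starts with $W=\mathbb R^K$ and $V=\mathcal L$. It repeats the following $\lfloor\log_2L\rfloor+1$ times, keeping $W$ and the maps $f_k$ throughout.

1. Run RankSieve$(\eta,d,V)$.
2. Each non-speaker $\ell\in V$ reports on a basis of $\mathcal K_\ell$, that is, a subset $Q$ with $|Q|=\operatorname{rk}(Q)=\operatorname{rk}(\mathcal K_\ell)$.
3. Replace $V$ by the set of speakers from line 1.

This takes $S=(R+1)(\lfloor\log_2L\rfloor+1)$ reporting steps. By Lemma 1, every report has at most $Rd$ arms.

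**Lemma 6.** At the end of the iterated sieve, $\operatorname{rk}(\mathcal K_\ell)\le q-1$ for every agent.

*Proof.* An agent leaves $V$ after reporting on a set $Q$ with $\operatorname{rk}(\mathcal K_\ell\mid Q)=0$. From then on, $\operatorname{rk}(\mathcal K_\ell)=\operatorname{rk}(Q)\le q-1$.

At the start of a repetition with $V\ne\emptyset$, let $U$ be a basis of $\mathcal K_V$. For $\ell\notin V$, the set $U\cap\mathcal K_\ell$ is independent, so it has at most $q-1$ elements. Hence

$$\operatorname{rk}(\mathcal K_V)=|U|\le\nu_q(V)\le\chi_q|V| .$$

By Lemma 1 there are at most $2\chi_q|V|/d\le|V|/2$ speakers. So $V$ is empty at the end. ∎

### C.2 Main Proof for Theorem 3

**Part (a).** Under equivocation the agents no longer share $W$. So agent $1$ alone maintains $W$ and the maps $f_k$, using the candidates that it hears.

Before each step, agent $1$ announces the sets to be reported on. Agent $\ell$ discards every candidate announcement that assigns it more than $Rd$ arms or an arm outside $\mathcal K_\ell$. It evaluates the union of the remaining assignments, which has at most $qRd$ arms, and broadcasts all the estimates. Agent $1$ restricts each candidate reply to the set that it really requested, and discards replies that do not cover this set. It is left with at most $q$ candidates, including the genuine one. So Lemmas 1, 2 and 6 apply to its computation.

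Finally, agent $1$ announces the short lists, which have at most $q$ arms each by Lemma 6. Agent $\ell$ takes the union of its candidate lists that lie in $\mathcal K_\ell$ and have at most $q$ arms. This union has at most $q^2$ arms and contains the genuine list.

Use this protocol for each run in Algorithm 2, with

$$\mathcal D=\{d\},\qquad d_\ell=d,\qquad H=2S+1+J,\qquad \Gamma=2q\lambda JR^2 ,$$

and with $\lambda$ computed from the new $H$. Each announcement gets its own block, in which only default arms are pulled. Every agent broadcasts at most $H$ times per epoch.

The Phase 1 task probabilities sum to at most $J\cdot qRd\cdot\lambda/(\Gamma d)\le1$. Also $|A_0|\le Jq^2$, so (3) still holds. Lemmas 3 and 4 therefore hold with the same proofs, now with $u_\ell=\tilde O(q^3d/\gamma+qC_{\max})$. In each epoch, an agent's Phase 1 tasks use at most

$$S\cdot J\cdot qRd\cdot2\lambda4^J=\tilde O(q^3d/\gamma^2)$$

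pulls. Summing over the epochs and adding $\theta T$ proves (a).

**Part (b).** Let $V$ and $U$ attain $\chi_q$. Give every agent a copy that sees reward $0$ on all arms. For each $\ell\notin V$ and $k\in U\cap\mathcal K_\ell$, add a $k$-copy of $\ell$, which sees reward $1$ on arm $k$ and $0$ elsewhere. No agent has more than $q$ copies.

Let $t=\min\{T,\lfloor\chi_q/2\rfloor\}$. In the first $t$ rounds, the agents in $V$ make at most $|U|/2$ pulls. So for some $k\in U$, with probability at least $1/2$, none of them pulls $k$ in these rounds.

Change the reward of $k$ to $1$ for the agents in $V$. This has no effect until one of them pulls $k$. Select these agents, the $k$-copies of the other holders of $k$, and the all-zero copies of the remaining agents. By Lemma 5, they form an admissible execution on the instance in which only arm $k$ pays $1$. Any holder of $k$ in $V$ has expected regret at least $t/2$. ∎

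### C.3 Proof for Proposition 1

Let the agents be the points, and the arms the lines, of a projective plane of prime order $p$. Each agent holds the $p+1\ge\sqrt L$ lines through it, and any two agents share exactly one line. Add one common arm that always pays $1/2$. In the *null instance*, all lines pay $0$. Note that $q\ge3$.

Build a system with one *base copy* of each agent and one *universe* for each agent $\ell$. Universe $\ell$ contains a *plain* and a *marked* copy of every $\ell'\ne\ell$. Base and plain copies see the null rewards. The marked copy of $\ell'$ differs only in seeing reward $1$ on the line through $\ell$ and $\ell'$. Messages are delivered as follows.

- A copy in universe $\ell$ hears from $\ell$ the message of its base copy. From any other agent, it hears the splice of that agent's two copies in universe $\ell$.
- The base copy of $\ell$ hears from $\ell'$ the splice of three messages: those of the base copy of $\ell'$ and of the two copies of $\ell'$ in universe $\ell$.

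The base copies form an admissible execution on the null instance, with an equivocating adversary that simulates all other copies.

Fix an agent $\ell$ and a line $k$ through it, and let the base copy of $\ell$ see reward $1$ on $k$. Select that copy. From universe $\ell$, also select the marked copies of the agents on $k$ and the plain copies of the agents off $k$. Each selected recipient hears either the selected sender's message or a splice that contains it. So this is an admissible execution on the instance in which line $k$ pays $1$. It coincides with the original system until the base copy of $\ell$ pulls $k$.

Suppose the regret is at most $b$ on all these instances. Never pulling $k$ costs agent $\ell$ at least $T/2$ when $k$ pays $1$. So in the original system, the base copy of $\ell$ pulls $k$ with probability at least $1-2b/T$. Each such pull costs $1/2$ on the null instance. Hence

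$$b\ge\tfrac12L(p+1)(1-2b/T).$$

Therefore either $b\ge T/4$ or $b\ge L^{3/2}/4$. ∎
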